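# EXACT MINIMAX CONSTANTS FOR PROJECTION-PURSUIT INDEPENDENCE TESTS AT LEVELS UP TO 5% AND POWERS OF AT LEAST 70%

Claude

*Autonomous unpublished manuscript*

*Abstract:* Xu and Zhu (2022) showed that $n^{-1}$ is the minimax separation rate for testing independence in terms of the squared projection covariance, the multivariate Blum–Kiefer–Rosenblatt (BKR) coefficient and the squared distance covariance. They asked for the exact constant. We find it for every level $\alpha\le0.05$ and every type-II error rate $\beta\le0.3$. Let $m$ be the mean at which the two-sided level-$\alpha$ $z$-test has power $1-\beta$. For the first two coefficients the boundary is $\pi^2m^2/(16n)$, over all distributions. For distance covariance it is $m^2/n$, over distributions with total variances at most one and uniformly bounded fourth central moments. The dimensions may vary arbitrarily with $n$. The boundary is attained by the usual permutation tests combined with an auxiliary test of vanishing level. We also show that the formula cannot hold for all levels and powers.

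*Key words and phrases:* distance correlation; independence test; least favourable distribution; permutation test; projection correlation; sharp minimax constant

## 1. INTRODUCTION

An investigator who plans to test for association between two groups of measurements needs to know how weak an association the study can detect. A rate of convergence answers this only up to an unspecified factor, which we aim to determine. Given $n$ independent copies of $\mathbf w=(\mathbf x,\mathbf y)\in\mathbb R^p\times\mathbb R^q$, we test

$$H_0:\ \mathbf x\text{ is independent of }\mathbf y\qquad\text{against}\qquad H_1:\ H_0\text{ is false}.$$

For scalar variables, Hoeffding (1948) and Blum et al. (1961) integrated the squared difference between the joint distribution function and the product of its marginals. Applying this idea to projections leads to distance correlation (Székely et al., 2007), projection correlation (Zhu et al., 2017) and the multivariate BKR correlation (Kim et al., 2020). For unit vectors $\mathbf a$ and $\mathbf b$, write

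$$\Delta=F_{\mathbf a^{\rm T}\mathbf x,\mathbf b^{\rm T}\mathbf y}(s,t)-F_{\mathbf a^{\rm T}\mathbf x}(s)F_{\mathbf b^{\rm T}\mathbf y}(t).$$

In the normalization of Xu and Zhu (2022), the three coefficients are

$$\begin{aligned}
{\rm DC}&=(c_pc_q)^{-1}\int\Delta^2\,ds\,dt\,d\mathbf a\,d\mathbf b,\\
{\rm PC}&=4\pi^2E_{\mathbf a,\mathbf b}\int\Delta^2\,dF_{\mathbf a^{\rm T}\mathbf x,\mathbf b^{\rm T}\mathbf y}(s,t),\\
{\rm mBKR}&=4\pi^2E_{\mathbf a,\mathbf b}\int\Delta^2\,dF_{\mathbf a^{\rm T}\mathbf x}(s)\,dF_{\mathbf b^{\rm T}\mathbf y}(t).
\end{aligned}$$

Here $c_p=\pi^{(p-1)/2}/\Gamma\{(p+1)/2\}$, $d\mathbf a$ and $d\mathbf b$ are surface measures, and $E_{\mathbf a,\mathbf b}$ averages over independent uniform directions.

The closest work to ours is that of Xu and Zhu (2022, Theorems 3 and 4), who considered alternatives whose coefficient is at least $c/n$. They showed that no test is uniformly powerful when $c$ is small, and that the permutation tests are uniformly consistent when $c\to\infty$. They left the critical value of $c$ as an open problem.

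Related results concern the Hilbert–Schmidt independence criterion, which includes distance covariance (Sejdinovic et al., 2013). For bounded kernels, Kim and Schrab (2023) obtained separation bounds with logarithmic dependence on both error rates; see also Domingo-Enrich et al. (2025) and Schrab (2025). Berrett et al. (2021), Albert et al. (2022) and Kim et al. (2022) obtained optimal rates against smooth alternatives. These results determine the separation up to constant factors. Exact constants are classical for smooth signals in Gaussian white noise (Ermakov, 1990), but we know of none for the present problem.

We show that the minimax type-II error rate converges to that of a two-sided $z$-test with mean $(c/\kappa)^{1/2}$, provided that the level is at most $0.05$ and this limit is at most $0.3$. For PC and mBKR, $\kappa=\pi^2/16$ and no distributional assumption is needed. For DC, $\kappa=1$ under a variance normalization and a fourth-moment bound.

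The lower bound comes from a balanced $2\times2$ table. The main task is to show that no distribution in any dimension is harder. This requires a sharp spectral inequality for projections with arbitrary ties. It also requires limit theory for alternatives that need not be contiguous to any product distribution.

## 2. SOME PRELIMINARIES

### 2.1 A Common Representation

Put $\kappa_{\rm PC}=\kappa_{\rm mBKR}=\pi^2/16$ and $\kappa_{\rm DC}=1$. Let $\mathcal P^{\rm PC}=\mathcal P^{\rm mBKR}$ be the class of all distributions on $\mathbb R^{p+q}$. Because DC can be inflated by rescaling the data, it requires a normalization. We fix $M\ge1$ and let $\mathcal P^{\rm DC}$ consist of the distributions with

$$E\|\mathbf x-E\mathbf x\|^2\le1,\qquad E\|\mathbf x-E\mathbf x\|^4\le M,$$

and the same bounds for $\mathbf y$. Below, $D$ is any of the three coefficients, and $C$ denotes constants depending at most on $M$.

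Let $f(\mathbf x)$ be the function $(\mathbf a,s)\mapsto I(\mathbf a^{\rm T}\mathbf x\le s)$. For PC and mBKR, let $\mu_{\mathbf x}$ be eight times the law of $(\mathbf a,\mathbf a^{\rm T}\mathbf x)$, with $\mathbf x$ fixed and $\mathbf a$ uniform. For DC, let $\mu_{\mathbf x}=c_p^{-1}d\mathbf a\,ds$, so that $\int\{f(\mathbf x_1)-f(\mathbf x_2)\}^2d\mu_{\mathbf x}=2\|\mathbf x_1-\mathbf x_2\|$. Define

$$A_x(1,2,3,4;5)=\int\{f(\mathbf x_1)-f(\mathbf x_2)\}\{f(\mathbf x_3)-f(\mathbf x_4)\}\,d\mu_{\mathbf x_5}.$$

This equals $r_{14}+r_{23}-r_{13}-r_{24}$. For DC, $r_{ij}=\|\mathbf x_i-\mathbf x_j\|$. Otherwise $r_{ij}$ is $4/\pi$ times the angle between $\mathbf x_i-\mathbf x_5$ and $\mathbf x_j-\mathbf x_5$, with the convention of Xu and Zhu (2022) for ties. Define $g(\mathbf y)$, $\nu_{\mathbf y}$ and $A_y$ in the same way.

Let the index $*$ equal $5$ for PC and $6$ otherwise. Let $U_n$ be the average of

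$$\tfrac14A_x(1,2,3,4;5)\,A_y(1,2,3,4;*)\tag{2.1}$$

over all ordered sextuples of distinct observations. Then $\kappa_DU_n$ is the usual unbiased estimate of $D$. With $\varpi_{56}=\mu_{\mathbf x_5}\otimes\nu_{\mathbf y_*}$ and $\varpi=E\varpi_{56}$, we have

$$d\overset{\rm def}=D/\kappa_D=EU_n=\int\Delta^2d\varpi.$$

Put $\mu=E\mu_{\mathbf x}$ and $\phi(\mathbf x)=f(\mathbf x)-Ef(\mathbf x)\in L^2(\mu)$. Let

$$k_{ij}=\langle\phi(\mathbf x_i),\phi(\mathbf x_j)\rangle,\qquad\Sigma_x=E\{\phi(\mathbf x)\otimes\phi(\mathbf x)\}.$$

Define $\nu$, $\psi$, $l_{ij}$ and $\Sigma_y$ analogously. For PC and mBKR, $A_x$ and $\|\phi\|$ are bounded. For DC, $A_x^2\le4\|\mathbf x_1-\mathbf x_2\|\|\mathbf x_3-\mathbf x_4\|$ and $\|\phi(\mathbf x)\|^2\le2\|\mathbf x-E\mathbf x\|+2$. Hence, throughout $\mathcal P^D$,

$$EA_x^8+EA_y^8+E\|\phi\|^8+E\|\psi\|^8\le C.\tag{2.2}$$

The following inequality is the source of the constants $\kappa_D$. Its first part is an equality for a uniform distribution on two antipodal unit vectors.

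**Proposition 1.** For every distribution in $\mathcal P^D$, ${\rm tr}(\Sigma_x^2)\le1$ and ${\rm tr}(\Sigma_x)\le\sqrt2$. The same holds for $\Sigma_y$.

For DC, the first bound is due to Edelmann et al. (2020). For PC and mBKR it appears to be new.

### 2.2 The Permutation Procedure

Let $U_n^\pi$ be the statistic computed from $\{(\mathbf x_i,\mathbf y_{\pi(i)})\}$. Draw independent uniform permutations $\pi_1,\dots,\pi_B$, where $B=B_n\to\infty$, and set

$$\widehat p=(B+1)^{-1}\Big\{1+\sum_{b=1}^BI(U_n^{\pi_b}\ge U_n)\Big\}.$$

By exchangeability, ${\rm pr}(\widehat p\le u)\le u$ under $H_0$ for $u\in[0,1]$.

Our analysis of $U_n$ requires its covariance structure to be close to that under independence. We detect the remaining alternatives separately. Let $K_{12}=\int\phi(\mathbf x_1)\psi(\mathbf y_1)\phi(\mathbf x_2)\psi(\mathbf y_2)\,d\varpi$ and

$$\delta=E(k_{12}l_{12})+E(K_{12}-k_{12}l_{12})^2+E\{k_{12}^2(l_{12}^2-2l_{13}^2+l_{34}^2)\}.\tag{2.3}$$

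The first term equals $\int\Delta^2d(\mu\otimes\nu)$. The third is the squared Hilbert–Schmidt distance between $E\{(\phi\otimes\phi)\otimes(\psi\otimes\psi)\}$ and $\Sigma_x\otimes\Sigma_y$. Thus all three terms are nonnegative and vanish under $H_0$.

The quantities $k_{12}$, $l_{12}$ and $K_{12}$ are the conditional expectations, given $(\mathbf w_1,\mathbf w_2)$, of $A_x(1,3,2,4;5)$, of $A_y(1,7,2,8;*)$ and of their product. Expand (2.3) and substitute these expressions, using new auxiliary observations for each factor. This gives $\delta=Eh(\mathbf w_1,\dots,\mathbf w_J)$, with $J$ a fixed integer and $h$ a known function. Each term of $h$ has at most four factors, so (2.2) gives a known constant $C_0$ with $Eh^2\le C_0$.

Let $\widehat\delta$ be the average of $h$ over $\lfloor n/J\rfloor$ disjoint blocks of observations. The *guarded permutation test* $\Phi_\alpha^D$ rejects $H_0$ when

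$$\widehat p\le\alpha-n^{-1/2}\qquad\text{or}\qquad\widehat\delta\ge n^{1/4}\big(C_0/\lfloor n/J\rfloor\big)^{1/2}.$$

By Chebyshev's inequality, its size over the product distributions in $\mathcal P^D$ is at most $\alpha$ for every $n\ge\max(J,\alpha^{-2})$. Adding a component of vanishing level follows the power enhancement idea of Fan et al. (2015).

## 3. MINIMAX OPTIMALITY

Let $\mathcal T_\alpha$ be the class of all tests, possibly randomized, that have level $\alpha$ at every product distribution in $\mathcal P^D$. Define

$$\mathcal U^D(c)=\{P\in\mathcal P^D:D\ge c/n\},\qquad R_n^D(\alpha,c)=\inf_{\Phi\in\mathcal T_\alpha}\sup_{P\in\mathcal U^D(c)}{\rm pr}_P(\Phi=0).$$

For a standard normal $Z$, put $H(m,z)={\rm pr}(|m+Z|\le z)$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ quantile of $Z$. Unless stated otherwise, $p=p_n\ge1$ and $q=q_n\ge1$ are arbitrary sequences. We begin with the lower bound.

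**Theorem 1.** For each of the three coefficients, every $\alpha\in(0,1)$ and every $c>0$,

$$\liminf_{n\to\infty}R_n^D(\alpha,c)\ge H\big(\sqrt{c/\kappa_D},\,z_{\alpha/2}\big).$$

Our main result is that this bound is attained.

**Theorem 2.** Suppose that $0<\alpha\le0.05$ and $H(\sqrt{c/\kappa_D},z_{\alpha/2})\le0.3$. For each of the three coefficients,

$$\lim_{n\to\infty}R_n^D(\alpha,c)=\lim_{n\to\infty}\sup_{P\in\mathcal U^D(c)}{\rm pr}_P(\Phi_\alpha^D=0)=H\big(\sqrt{c/\kappa_D},\,z_{\alpha/2}\big).$$

If $D={\rm DC}$ and $p,q$ are fixed, the ordinary permutation test $I(\widehat p\le\alpha)$ attains the same limit.

Since $H(m,z)$ decreases strictly in $m\ge0$, the two theorems locate the boundary of the testable region.

**Corollary 1.** Let $0<\alpha\le0.05$ and $0<\beta\le0.3$. Let $m>0$ solve $H(m,z_{\alpha/2})=\beta$, and put $c^*=\kappa_Dm^2$. If $c<c^*$, then $\liminf R_n^D(\alpha,c)>\beta$. If $c\ge c^*$, then $\lim R_n^D(\alpha,c)\le\beta$, with equality only at $c=c^*$.

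Table 1: The critical constant $c^*$.

| Coefficient | $\alpha$ | Power 0.7 | Power 0.8 | Power 0.9 |
|---|---|---|---|---|
| PC, mBKR | 0.05 | 3.81 | 4.84 | 6.48 |
| PC, mBKR | 0.01 | 5.93 | 7.20 | 9.18 |
| DC | 0.05 | 6.17 | 7.85 | 10.51 |
| DC | 0.01 | 9.61 | 11.68 | 14.88 |

We have not optimized the numbers $0.05$ and $0.3$. However, some restriction of this kind is necessary, and the fourth-moment bound cannot simply be removed.

**Proposition 2.**

1. Let $p\ge2$. For each coefficient and every sufficiently small $\alpha$, the inequality in Theorem 1 is strict for all sufficiently small $c>0$.
2. If the fourth-moment bounds are deleted from $\mathcal P^{\rm DC}$, then $\liminf R_n^{\rm DC}(\alpha,c)\ge(1-\alpha)e^{-c/4}$. This exceeds $H(\sqrt c,z_{\alpha/2})$ for all large $c$.

## 4. DISCUSSION

In the range of Theorem 2, testing over the whole of $\mathcal P^D$ is asymptotically exactly as hard as testing in a balanced $2\times2$ table with known margins. Neither the unknown marginal distributions nor the dimensions affect the constant.

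Three questions remain. We have not determined the minimax risk outside this range, where it can take a different form by Proposition 2. Our least favourable distributions are discrete, so the constants for PC and mBKR may be smaller over continuous distributions. Finally, the guard is an asymptotic device, and we have shown that it can be omitted only for DC in fixed dimensions.

## SUPPLEMENTARY MATERIAL

Symbols introduced within a proof are local to it. The variables $Z,\xi_1,\xi_2,\dots$ are independent and standard normal.

### S1. Proof of Proposition 1

For DC we recall the argument of Edelmann et al. (2020). Here $\tau={\rm tr}(\Sigma_x)=E\|\mathbf x_1-\mathbf x_2\|\le\sqrt2$. By Jensen's inequality,

$${\rm tr}(\Sigma_x^2)=E\|\mathbf x_1-\mathbf x_2\|^2+\tau^2-2E(\|\mathbf x_1-\mathbf x_2\|\|\mathbf x_1-\mathbf x_3\|)\le2-\tau^2.$$

Also ${\rm tr}(\Sigma_x^2)\le\tau^2$. Averaging the two bounds gives the claim.

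For PC and mBKR, pair each direction $\mathbf a$ with $-\mathbf a$. Then $k_{12}$ is the average over $\mathbf a$ of the corresponding one-dimensional kernel for $X=\mathbf a^{\rm T}\mathbf x$. Since ${\rm tr}(\Sigma_x)=Ek_{11}$ and ${\rm tr}(\Sigma_x^2)=Ek_{12}^2$, Jensen's inequality reduces the problem to $p=1$. Both traces are expectations of fixed bounded functions of finitely many copies of $X$. By the law of large numbers for $V$-statistics, we may assume that $X$ has finite support.

Let the ordered atoms have masses $p_i$ and cumulative masses $u_i$, with $u_0=0$. Put $e_i=u_{i-1}+u_i-1$ and $S=\sum p_i^3$. Let $\omega$ be the sum over $i$ of masses $p_i/2$ at $u_{i-1}$ and at $u_i$, and let $G(u,s)=\min(u,s)-us$. The two directions give

$$\tau={\rm tr}(\Sigma_x)=8\int G(u,u)\,\omega(du),\qquad V={\rm tr}(\Sigma_x^2)=64\iint G(u,s)^2\,\omega(du)\,\omega(ds).$$

Integration against $\omega$ is the trapezoidal rule. For a polynomial $F$ of degree at most four, its error on the $i$th cell is $p_i^3F''/12+p_i^5F''''/480$, with derivatives taken at the midpoint. Hence $\tau=4(1-S)/3<\sqrt2$. Also, at each node $s$,

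$$\int G(u,s)^2\omega(du)=\frac{s^2(1-s)^2}3+\frac{(1-s)^2}6\sum_{u_i\le s}p_i^3+\frac{s^2}6\sum_{u_{i-1}\ge s}p_i^3.$$

The first term has $\omega$-integral $1/90+\sum p_i^3\{(3e_i^2-1)/36+p_i^2/60\}$. With $l=u_{i-1}$ and $r=1-u_i$, the coefficient of $p_i^3/6$ in the integral of the other two terms is

$$\frac{l^3+r^3}3+\frac{p_i(l^2+r^2)}2+\frac{S-p_i^3}6=\frac{1-3p_i^2+3e_i^2+2S}{12}.$$

Collecting terms yields

$$V=\frac35+8\sum_ip_i^3\Big(e_i^2-\frac{p_i^2}5\Big)+(\tau-1)^2.\tag{S.1}$$

If $\tau\le1$, then $V\le\tau^2\le1$. Suppose that $\tau>1$, so that every $p_i<1$. We have $\sum2p_i|e_i|\le2\int_0^1|2u-1|\,du=1$. We can therefore define a random variable $W$ by assigning probability $2p_i|e_i|$ to the value $p_i$ for each $i$, and the remaining probability to zero. Since $s_i=|e_i|/(1-p_i)\le1$,

$$e_i^2-p_i^2/5\le s_i\{(1-p_i)^2-p_i^2/5\},\qquad S\ge\sum s_ip_i^3.$$

These inequalities give, respectively,

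$$\frac35+8\sum_ip_i^3\Big(e_i^2-\frac{p_i^2}5\Big)\le\frac35+4E\Big\{W^2(1-W)-\frac{W^4}{5(1-W)}\Big\}=1-E\frac{2(1-2W)^2(1+3W-2W^2)}{5(1-W)}$$

and

$$0<\tau-1\le E\frac{(1-2W)_+(1+W)}{3(1-W)}.$$

For $0\le w\le1/2$,

$$\frac{(1+w)^2}{9(1-w)}\le\frac{1+w}3\le\frac25(1+3w-2w^2),$$

and the last expression is positive on $[0,1]$. Applying Jensen's inequality to $(\tau-1)^2$ in (S.1) now gives $V\le1$. ∎

### S2. Proof of Theorem 1

Let $\mathbf x=X\mathbf e$ and $\mathbf y=Y\mathbf e'$ for fixed unit vectors, where ${\rm pr}(X=i,Y=j)=(1+\rho ij)/4$ for $i,j=\pm1$. These laws belong to $\mathcal P^D$.

We have $k_{12}=X_1X_2$ and $l_{12}=Y_1Y_2$, so $d=\rho^2$ for DC and mBKR. For PC, $\Delta^2$ equals $\rho^2/16$ at the lower-left atom of the projected table and vanishes at the other atoms. This atom has mass $(1\pm\rho)/4$, and the two signs are equally likely under $E_{\mathbf a,\mathbf b}$. Thus $d=\rho^2$ again.

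Put $m=\sqrt{c/\kappa_D}$, and give equal prior weights to $\rho=\pm m/\sqrt n$. Under $\rho=0$, the mixture likelihood ratio $L_n$ converges in distribution to $L=e^{-m^2/2}\cosh(mZ)$. For any $\gamma>0$, a level-$\alpha$ test has average power at most $\gamma\alpha+E(L_n-\gamma)_+$. Since $EL_n=EL=1$, this bound tends to $\gamma\alpha+E(L-\gamma)_+$.

Choose $\gamma$ so that $\{L>\gamma\}=\{|Z|>z_{\alpha/2}\}$. The limit is then $E\{LI(L>\gamma)\}=1-H(m,z_{\alpha/2})$. ∎

### S3. Two Gaussian Inequalities

The first lemma controls the critical value. Its proof uses the method of Székely and Bakirov (2003), who perturbed an extremal set of coefficients under a constraint on their sum.

**Lemma 1.** If $\lambda_1\ge\lambda_2\ge\dots\ge0$, $\sum\lambda_j^2\le1$ and $t\ge3.84$, then

$${\rm pr}\Big\{\sum_j\lambda_j(\xi_j^2-1)>t-\lambda_1\Big\}\le{\rm pr}(Z^2>t).$$

*Proof.* By truncation and scaling, assume that there are finitely many coefficients and that $\sum\lambda_j^2=1$. Put $Q=\sum\lambda_j\xi_j^2$ and $x=t+\sum_{j\ge2}\lambda_j$. Maximize $\Psi(\lambda)={\rm pr}(Q>x)$ over the nonnegative part of the unit sphere.

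Moving the largest coefficient to the first position does not increase $x$, so we may take an ordered maximizer. Delete its zero coordinates. It suffices to obtain a contradiction when at least two coordinates remain.

Let $f$, $f_i$ and $f_{ij}$ be the densities of $Q$, $Q+\lambda_iE_1$ and $Q+\lambda_iE_1+\lambda_jE_2$, where $E_1,E_2$ are further independent $\chi_2^2$ variables. Polar coordinates show that they are smooth in the positive coefficients and in $x>0$. Laplace transforms give

$$f-f_i=2\lambda_if_i',\qquad f_i-f_{ij}=2\lambda_jf_{ij}',\qquad(\lambda_i-\lambda_j)f_{ij}=\lambda_if_i-\lambda_jf_j,\tag{S.2}$$

$$xf=\sum_i\lambda_if_i,\qquad xf_j=\sum_i\lambda_if_{ij}+2\lambda_jf_{jj}.\tag{S.3}$$

They also show that, at fixed $x$, the $\lambda_i$-derivatives of ${\rm pr}(Q>x)$, $f$ and $f_j$ are $f_i$, $-f_i'$ and $-\{1+2I(i=j)\}f_{ij}'$.

*First-order conditions.* We have $\partial_1\Psi=f_1$ and $\partial_j\Psi=f_j-f$ for $j\ge2$. By (S.3), $\sum\lambda_i\partial_i\Psi=tf$, so Lagrange's condition reads $\partial_i\Psi=tf\lambda_i$. From now on, divide all values at the maximizer by $f(x)>0$. Then

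$$f_1=t\lambda_1,\qquad f_j=1+t\lambda_j\quad(j\ge2).$$

In particular $\lambda_2\ne\lambda_1$. Write $a=\lambda_1$, $b=\lambda_2$ and $r=b/a\in(0,1)$.

For $k\ge3$, (S.2) gives, at all nearby points,

$$\lambda_k\partial_2\Psi-\lambda_2\partial_k\Psi=(\lambda_2-\lambda_k)(f_{2k}-f_2-f_k+f).$$

If the last factor were positive at the maximizer, a small rotation increasing $\lambda_2$ and decreasing $\lambda_k$ would increase $\Psi$. Hence $f_{2k}\le1+t(b+\lambda_k)$. Also $f_{12}=t(a+b)-b/(a-b)$. Substitution in (S.3) yields

$$3f_{22}\ge t^2+1+2tb-ta+(1-r)^{-1}.$$

Next, $3f_{11}=E(\xi_1^4\mid Q=x)\ge\{E(\xi_1^2\mid Q=x)\}^2=t^2a^2$. Differentiating the first identity in (S.3) gives $xf'=-(1+t\sum\lambda_i)/2<0$.

*Second-order condition.* These facts and (S.2) imply

$$\begin{aligned}
\partial_1^2\Psi&=-3f_{11}'\ge\frac{t^2a^2-3ta}{2a},\\
\partial_1\partial_2\Psi&=f_1'-f_{12}'=-\frac b{2a(a-b)},\\
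\partial_2^2\Psi&=-3f_{22}'+2f_2'-f'\ge\frac{t^2-2-t(a+b)+(1-r)^{-1}}{2b}-t.
\end{aligned}$$

The second derivative of $\Psi$ under rotation of $(a,b)$ is

$$\Psi''=b^2\partial_1^2\Psi-2ab\,\partial_1\partial_2\Psi+a^2\partial_2^2\Psi-t(a^2+b^2).$$

Consequently,

$$\frac{2b}{a^2}\Psi''\ge t^2-2-t(a+5b)+\frac{1+2r^3}{1-r}+r^3(t^2a^2-5ta).$$

Now $a+b\le\sqrt2$ and $b^2\le r^2/(1+r^2)\le r/2$. The latter gives $4b\le1+2r$, so $a+5b\le2.42+2r$. Also $t^2a^2-5ta\ge-6.25$. The resulting lower bound increases in $t\ge3.84$, and therefore

$$\frac{2b}{a^2}\Psi''\ge(4.45-6.68r+r^2)+r^3\Big(\frac3{1-r}-6.25\Big).$$

On $(0,0.52]$, the two summands are at least $1.24$ and $-0.46$. On $[0.52,0.7]$, they are at least $0.26$ and $0$. On $[0.7,1)$, they are at least $-1.23$ and $1.28$. Thus $\Psi''>0$, which contradicts maximality. ∎

The second lemma controls the type-II error rate.

**Lemma 2.** Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ satisfy $\sum\lambda_j^2\le1$ and $\sum\lambda_j\le2$. Let $m,z>0$ satisfy $z^2\ge3.84$ and $H(m,z)\le0.3$. If $\sum\theta_j^2\le m^2$ and

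$$T=m^2+\sum_j\{2\theta_j\lambda_j^{1/2}\xi_j+\lambda_j(\xi_j^2-1)\},\tag{S.4}$$

then ${\rm pr}(T\le z^2-\lambda_1)\le H(m,z)$.

*Proof.* Since $H(z+0.52,z)>0.301$, we have $h=m-z>0.52$.

*Reduction to one direction.* After adding a coordinate of variance zero, write $T=\|\theta+G\|^2-\sum\lambda_j$. Here $\|\theta\|=m$, and $G$ is centered Gaussian in $\ell^2$ with covariance eigenvalues $\lambda_j$.

Put $u=\theta/m$ and $s^2={\rm var}\langle u,G\rangle\le\lambda_1$. Gaussian regression gives $G=(su+v)Z+G'$, where the fixed vector $v$ and the random vector $G'$ are orthogonal to $u$, and $G'$ is independent of $Z$. Thus

$$\|\theta+G\|^2=(m+sZ)^2+\|vZ+G'\|^2.$$

By Anderson's (1955) inequality, translating a centered Gaussian vector makes its norm stochastically larger. The covariance of $G'$ differs from that of $G$ by an operator of rank at most one, so its $j$th eigenvalue is at least $\lambda_{j+1}$. Conditioning on $Z$, we obtain

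$${\rm pr}(T\le z^2-\lambda_1)\le{\rm pr}\{(m+sZ)^2\le z^2-S\},\qquad S=\sum_{j\ge2}\lambda_j(\xi_j^2-1)\ge-2,\tag{S.5}$$

with $S$ independent of $Z$.

*Increasing the variance.* For $0<y<m$, the derivative of ${\rm pr}(|m+sZ|\le y)$ in $s$ is nonnegative when $\tanh(my/s^2)\ge y/m$. We claim that this holds for $s\le1$ and $y\le y_0=(z^2+2)^{1/2}$. By concavity, it is enough to check $s=1$ and $y=y_0$. Since $m^2-y_0^2>0.3$ and $m>y_0>2$,

$$(m+y_0)/(m-y_0)\le4m^2/0.3\le e^{4m}\le e^{2my_0},$$

which proves the claim. We may therefore replace $s$ in (S.5) by $\sigma=\max(\lambda_1^{1/2},1/2)$. As $1-\sigma^4\le4\sigma(1-\sigma)$ on $[1/2,1]$, in either case

$$\sum_{j\ge2}\lambda_j^2\le4\sigma(1-\sigma).\tag{S.6}$$

*A tangent bound.* Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log H$ is jointly concave. Its gradient at $(m,z)$ is $b(-\vartheta,1)$, where

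$$\vartheta=\tanh(mz),\qquad b=\frac{e^{-h^2/2}+e^{-(m+z)^2/2}}{\int_h^{m+z}e^{-u^2/2}du}.$$

For $S<z^2$ we have $(z^2-S)^{1/2}\le z-S/(2z)$. The tangent inequality at $(m,z)$ thus gives

$${\rm pr}\{(m+\sigma Z)^2\le z^2-S\mid S\}\le H(m,z)\exp\Big\{-b(\vartheta m-z)\frac{1-\sigma}\sigma-\frac{bS}{2z\sigma}\Big\}.$$

This also holds trivially for $S\ge z^2$. For $\gamma\ge0$, $Ee^{-\gamma S}\le\exp(\gamma^2\sum_{j\ge2}\lambda_j^2)$. By (S.6),

$${\rm pr}(T\le z^2-\lambda_1)\le H(m,z)\exp\Big\{-b\,\frac{1-\sigma}\sigma\Big(\vartheta m-z-\frac b{z^2}\Big)\Big\}.$$

Finally, $\vartheta m-z\ge h-0.01$. The normal density and upper tail at $m+z$ are at most $e^{-2mz}<0.001$ times their values at $h$. The normal hazard rate at $h$ is at most $h+1$. Hence

$$b/z^2\le1.01(h+1)/3.84\le h-0.01,$$

and the exponent is nonpositive. ∎

### S4. Limits along Arbitrary Sequences

Let $P_n\in\mathcal P^D$, in arbitrary dimensions. Suppose that the ordered eigenvalues of $\Sigma_x$ and $\Sigma_y$ converge termwise to $(a_i)$ and $(b_j)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ list the positive products $a_ib_j$, padded with zeros if necessary.

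By Proposition 1, $\sum\lambda_j^2\le1$ and $\sum\lambda_j\le2$. The $i$th eigenvalue of either operator is at most $\sqrt2/i$, so the ordered eigenvalues of $\Sigma_x\otimes\Sigma_y$ converge to $(\lambda_j)$.

**Lemma 3.**

1. For a uniform permutation $\pi$, the conditional law of $nU_n^\pi$ given the data converges weakly, in probability, to the law of $\sum\lambda_j(\xi_j^2-1)$.
2. If $nd\to\infty$, then $nU_n\to\infty$ in probability.
3. If $nd\to m^2<\infty$ and $\delta\to0$, then along a subsequence $nU_n$ converges in distribution to a variable of the form (S.4), with $\sum\theta_j^2\le m^2$.

*Proof of part 1.* Call a function canonical if it has mean zero in each argument separately. Let $F$ and $G$ be canonical for the laws of $\mathbf x$ and $\mathbf y$. Let their arguments be indexed by sets $I$ and $I'$ with $I\cup I'=\{1,\dots,e\}$, where $e\le6$. Let $V$ be $n$ times the average of

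$$F(\mathbf x_{i_r}:r\in I)\,G(\mathbf y_{\pi(i_r)}:r\in I')$$

over distinct $i_1,\dots,i_e$. We claim that

$$EV^2\le Cn^{2-e}\|F\|_4^2\|G\|_4^2.\tag{S.7}$$

Fix $\pi$ and expand the square, so that each summand has $2e$ index entries. Suppose that some entry $i$ is not a fixed point of $\pi$, and that no other entry lies in $\{i,\pi(i),\pi^{-1}(i)\}$. Then one observation occurs exactly once, and the summand has mean zero.

In every other summand, the entries that are not fixed points form at most $e$ linked groups. There are thus at most $C(1+N_\pi)^{2e}n^e$ such summands, where $N_\pi$ counts the fixed points. Each moment of $N_\pi$ is bounded in $n$, and Hölder's inequality proves (S.7).

Put $k_{ij}^{(5)}=\int\phi(\mathbf x_i)\phi(\mathbf x_j)\,d\mu_{\mathbf x_5}$. Then

$$A_x=k_{13}^{(5)}-k_{14}^{(5)}-k_{23}^{(5)}+k_{24}^{(5)}.$$

Both $k_{ij}$ and $k_{ij}^{(5)}-k_{ij}$ are canonical, in two and three arguments respectively. Expand (2.1) accordingly. By (S.7), terms involving three or more indices are negligible. Hence

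$$nU_n^\pi=\frac1{n-1}\sum_{i\ne j}k_{ij}l_{\pi(i)\pi(j)}+o_P(1).$$

Let $\phi^L$ and $\psi^L$ consist of the first $L$ principal coordinates of $\phi$ and $\psi$, with kernels $k^L$ and $l^L$. We have $\|k-k^L\|_2^2\le2/L$ and $\|k-k^L\|_8+\|k^L\|_8\le C$. Interpolation gives $\|k-k^L\|_4^2\le CL^{-1/3}$, and likewise for $l$. By (S.7), replacing $k,l$ by $k^L,l^L$ changes the last sum by a term with second moment at most $CL^{-1/3}$.

With $\zeta_i=\phi^L(\mathbf x_i)\otimes\psi^L(\mathbf y_{\pi(i)})$, the truncated sum is

$$\frac n{n-1}\Big(\Big\|n^{-1/2}\sum_i\zeta_i\Big\|^2-n^{-1}\sum_i\|\zeta_i\|^2\Big).$$

Given the data, $n^{-1}\sum\|\zeta_i\|^2$ has mean $\sum_{i,j\le L}a_ib_j+o_P(1)$ and variance $O_P(n^{-1})$. The vector $n^{-1/2}\sum\zeta_i$ has conditional mean $O_P(n^{-1/2})$ and conditional covariance ${\rm diag}(a_ib_j)+o_P(1)$.

We use the theorem of Bolthausen (1984). For a doubly centered array $(v_{ij})$ with $s^2={\rm var}\sum_i v_{i\pi(i)}>0$, the Kolmogorov distance of $\sum_i v_{i\pi(i)}/s$ from the standard normal law is at most $C\sum|v_{ij}|^3/(ns^3)$. For each linear functional of our vector, (2.2) gives $n^{-1}\sum|v_{ij}|^3=O_P(n^{-1/2})$. Functionals with limiting variance zero are handled by Chebyshev's inequality. The vector is therefore conditionally asymptotically normal. Letting $L\to\infty$ proves part 1.

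*Proof of part 2.* Work in $L^2(\varpi)$, and put

$$\eta_i=\phi(\mathbf x_i)\psi(\mathbf y_i)-\Delta,\qquad t_{ij}=\tfrac12\{f(\mathbf x_i)-f(\mathbf x_j)\}\{g(\mathbf y_i)-g(\mathbf y_j)\}.$$

Then $E\eta_i=0$, $E\|\eta_i\|^4\le C$ and $E(t_{12}\mid\mathbf w_1)=\Delta+\eta_1/2$. The kernel (2.1) equals $\int t_{12}t_{34}\,d\varpi_{56}$.

Let $\chi_I$, for nonempty $I\subset\{1,\dots,6\}$, be the components of its Hoeffding decomposition. Their second moments are bounded. The contribution of $\chi_I$ to $nU_n$ has second moment at most $Cn^{2-|I|}E\chi_I^2$.

Put $\rho=\int\Delta^2d\varpi_{56}$, so that $E\rho=d$. If $I$ is disjoint from $\{3,4\}$, then $\chi_I$ is a component of $\int t_{12}\Delta\,d\varpi_{56}$. Hence

$$E\chi_I^2\le E\Big(\rho\int t_{12}^2\,d\varpi_{56}\Big)\le Cd.\tag{S.8}$$

Indeed, the integral is bounded for PC and mBKR, while $\rho=d$ for DC. The same bound holds if $I$ is disjoint from $\{1,2\}$. This covers all singletons, so ${\rm var}(nU_n)\le C(nd+1)$. Chebyshev's inequality proves part 2.

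*Proof of part 3.* We first remove $\chi_{\{5\}}$ and $\chi_{\{6\}}$, which are components of $\rho$. They vanish for DC.

For PC and mBKR, fix the directions and write $F,G$ for the marginal distribution functions of the projections. Since $\Delta$ is a covariance of indicators, $|\Delta(s,t)|\le\min\{F(s),G(t)\}$ and

$$|\Delta(s,t)-\Delta(s',t')|\le|F(s)-F(s')|+|G(t)-G(t')|.$$

Let $\epsilon=|\Delta(s,t)|/4$. The set $\{s'\le s:F(s')\ge F(s)-\epsilon\}$ has $F$-measure at least $\epsilon$, even in the presence of atoms. The same holds for $G$. On the product of these sets, $|\Delta|\ge2\epsilon$. Thus $64\int\Delta^2dF\,dG\ge\sup_{s,t}\Delta^4$.

Averaging over directions and using the first term of (2.3) gives

$$\rho\le64E_{\mathbf a,\mathbf b}\sup_{s,t}\Delta^2\le64\delta^{1/2}.$$

Therefore $nE\rho^2\le64\delta^{1/2}nd\to0$, and both components are negligible.

For $i\le4$, $\chi_{\{i\}}=\langle\Delta,\eta_i\rangle/2$. For $i\in\{1,2\}$ and $j\in\{3,4\}$, $\chi_{\{i,j\}}=\langle\eta_i,\eta_j\rangle/4$. The other pairs are negligible by (S.8), and components with $|I|\ge3$ contribute $O_P(n^{-1/2})$. Hence

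$$nU_n=nd+2\Big\langle n^{1/2}\Delta,\ n^{-1/2}\sum_i\eta_i\Big\rangle+\frac1{n-1}\sum_{i\ne j}\langle\eta_i,\eta_j\rangle+o_P(1).\tag{S.9}$$

Let $\gamma_{j,n}$ be the ordered eigenvalues of $\Gamma=E(\eta_1\otimes\eta_1)$. We compare them with $(\lambda_j)$ in three steps.

- Adding $\Delta\otimes\Delta$, whose norm is $d\to0$, gives an operator with the same nonzero eigenvalues as the kernel $K_{12}$ on $L^2(P_n)$.
- By the second term of (2.3), this kernel is within $\delta^{1/2}$ of $k_{12}l_{12}$ in Hilbert–Schmidt norm.
- The kernel $k_{12}l_{12}$ has the same nonzero eigenvalues as $E\{(\phi\otimes\phi)\otimes(\psi\otimes\psi)\}$. By the third term of (2.3), this operator is within $\delta^{1/2}$ of $\Sigma_x\otimes\Sigma_y$.

Weyl's inequality now gives $\gamma_{j,n}\to\lambda_j$.

Pass to a subsequence along which the coordinates of $n^{1/2}\Delta$ in the eigenvectors of $\Gamma$ converge, say to $\theta_j$. Then $\sum\theta_j^2\le m^2$. Since ${\rm tr}(\Gamma)\le C$, the coordinates beyond the $L$th contribute to the two random sums in (S.9) a term with second moment at most

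$$C\Big(nd\,\gamma_{L+1,n}+\sum_{j>L}\gamma_{j,n}^2\Big)=O(L^{-1}).$$

On the first $L$ coordinates, Lyapunov's theorem and the law of large numbers apply because $E\|\eta_1\|^4\le C$. They give (S.4) with the sum truncated at $L$. Letting $L\to\infty$ completes the proof. ∎

### S5. Proof of Theorem 2

Put $z=z_{\alpha/2}$, so that $z^2>3.84$. By Theorem 1, only the upper bound remains. It suffices to show that every sequence $P_n\in\mathcal U^D(c)$, indexed by any subsequence of the integers, has a further subsequence on which the upper limit of the type-II error rate is at most $H(\sqrt{c/\kappa_D},z)$. We may assume that the eigenvalues converge as in Section S4, that $\delta$ converges, and that $nd\to m^2\in[c/\kappa_D,\infty]$.

Suppose first that $\delta$ has a positive limit. Both ${\rm var}(\widehat\delta)$ and the threshold of the guard tend to zero. The guard therefore rejects with probability tending to one.

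Suppose now that $\delta\to0$. Fix $\epsilon>0$ and put $t_\epsilon=z^2-\lambda_1+\epsilon$. By Lemma 1,

$${\rm pr}\Big\{\sum\lambda_j(\xi_j^2-1)\ge t_\epsilon\Big\}\le{\rm pr}(Z^2>z^2+\epsilon/2)<\alpha.$$

By part 1 of Lemma 3 and $B_n\to\infty$, it follows that

$${\rm pr}(nU_n\ge t_\epsilon,\ \widehat p>\alpha-n^{-1/2})\to0.$$

The type-II error rate is thus at most ${\rm pr}(nU_n\le t_\epsilon)+o(1)$. If $m=\infty$, this tends to zero by part 2 of Lemma 3. Otherwise, part 3 gives a subsequence, not depending on $\epsilon$, on which its upper limit is at most ${\rm pr}(T\le t_\epsilon)$. Letting $\epsilon\downarrow0$ and applying Lemma 2 bounds it by

$$H(m,z)\le H(\sqrt{c/\kappa_D},z).$$

For the last assertion, note that parts 1 and 2 of Lemma 3 do not require $\delta\to0$. It is therefore enough to show that ${\rm DC}\to0$ implies $\delta\to0$ in fixed dimensions.

After centering, the laws $P_n$ are tight. For DC, both (2.1) and $h$ are continuous and translation invariant, and their second moments are bounded. Their expectations therefore converge along weakly convergent subsequences. Every limit law has zero distance covariance and so is a product (Székely et al., 2007). Hence $\delta\to0$. ∎

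### S6. Proof of Proposition 2

For part 1, let $\mathbf x$ be uniform on the vertices of an equilateral triangle inscribed in the unit circle of a coordinate plane. Let $\mathbf y=Y\mathbf e'$, with $Y$ uniform on $\{\pm1\}$. By symmetry and Section S1, $\Sigma_x$ has two eigenvalues $\tau/2$, where $\tau=2/\sqrt3$ for DC and $\tau=32/27$ otherwise. In both cases $\tau>1$.

Perturb the product law by the density $1+(2/n)^{1/2}Y\mathbf v^{\rm T}\mathbf x$, with $\mathbf v$ in that plane. The marginals are unchanged, and $nd=\tau\|\mathbf v\|^2/2$ for DC and mBKR. For PC this holds up to a factor $1+O(n^{-1/2})$.

Put $m^2=c/\kappa_D$, and take $\mathbf v$ uniform on a centered circle of radius $r$, where $r^2>2m^2/\tau$. The mixture likelihood ratio converges to an increasing function of the norm of a bivariate standard normal vector. Arguing as in Section S2 and letting $r^2\downarrow2m^2/\tau$, we obtain

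$$1-\liminf R_n^D(\alpha,c)\le{\rm pr}\{\chi_2^2(2m^2/\tau)>2\log(1/\alpha)\}=\alpha+\frac{\alpha\log(1/\alpha)}\tau m^2+O(m^4),$$

where $\chi_2^2(\cdot)$ is noncentral. On the other hand, with $z=z_{\alpha/2}$,

$$1-H(m,z)=\alpha+(2\pi)^{-1/2}ze^{-z^2/2}m^2+O(m^4).$$

As $\alpha\to0$, the last coefficient of $m^2$ is asymptotic to $\alpha\log(1/\alpha)$. Since $\tau>1$, part 1 follows.

For part 2, fix $a>c/4$ and let $V$ be Bernoulli with mean $a/n$. Put $\mathbf x=(n/a)^{1/2}V\mathbf e$ and $\mathbf y=(n/a)^{1/2}V\mathbf e'$. Both variances are at most one, and ${\rm DC}=4a(1-a/n)^2/n\ge c/n$ for large $n$.

With probability tending to $e^{-a}$, every observation is zero. The point mass at zero is a null distribution, so a level-$\alpha$ test rejects this sample with probability at most $\alpha$. Letting $a\downarrow c/4$ gives the bound. The final comparison follows from $H(\sqrt c,z)\le\exp\{-(\sqrt c-z)^2/2\}$ for $c\ge z^2$. ∎

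## REFERENCE

Albert, M., Laurent, B., Marrel, A., and Meynaoui, A. (2022). "Adaptive test of independence based on HSIC measures." *Annals of Statistics*, **50**, 858–879.

Anderson, T. W. (1955). "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities." *Proceedings of the American Mathematical Society*, **6**, 170–176.

Berrett, T., Kontoyiannis, I., and Samworth, R. (2021). "Optimal rates for independence testing via U-statistic permutation tests." *Annals of Statistics*, **49**, 2457–2490.

Blum, J., Kiefer, J., and Rosenblatt, M. (1961). "Distribution free tests of independence based on the sample distribution function." *Annals of Mathematical Statistics*, **32**, 485–498.

Bolthausen, E. (1984). "An estimate of the remainder in a combinatorial central limit theorem." *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, **66**, 379–386.

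Domingo-Enrich, C., Dwivedi, R., and Mackey, L. (2025). "Cheap permutation testing." arXiv:2502.07672.

Edelmann, D., Richards, D., and Vogel, D. (2020). "The distance standard deviation." *Annals of Statistics*, **48**, 3395–3416.

Ermakov, M. (1990). "Minimax detection of a signal in a Gaussian white noise." *Theory of Probability and Its Applications*, **35**, 667–679.

Fan, J., Liao, Y., and Yao, J. (2015). "Power enhancement in high-dimensional cross-sectional tests." *Econometrica*, **83**, 1497–1541.

Hoeffding, W. (1948). "A non-parametric test of independence." *Annals of Mathematical Statistics*, **19**, 546–557.

Kim, I., Balakrishnan, S., and Wasserman, L. (2020). "Robust multivariate nonparametric tests via projection averaging." *Annals of Statistics*, **48**, 3417–3441.

Kim, I., Balakrishnan, S., and Wasserman, L. (2022). "Minimax optimality of permutation tests." *Annals of Statistics*, **50**, 225–251.

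Kim, I. and Schrab, A. (2023). "Differentially private permutation tests." arXiv:2310.19043.

Prékopa, A. (1973). "On logarithmic concave measures and functions." *Acta Scientiarum Mathematicarum*, **34**, 335–343.

Schrab, A. (2025). "A unified view of optimal kernel hypothesis testing." arXiv:2503.07084.

Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013). "Equivalence of distance-based and RKHS-based statistics in hypothesis testing." *Annals of Statistics*, **41**, 2263–2291.

Székely, G. and Bakirov, N. (2003). "Extremal probabilities for Gaussian quadratic forms." *Probability Theory and Related Fields*, **126**, 184–202.

Székely, G., Rizzo, M., and Bakirov, N. (2007). "Measuring and testing dependence by correlation of distances." *Annals of Statistics*, **35**, 2769–2794.

Xu, K. and Zhu, L. (2022). "Power analysis of projection-pursuit independence tests." *Statistica Sinica*, **32**, 417–433.

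Zhu, L., Xu, K., Li, R., and Zhong, W. (2017). "Projection correlation between two random vectors." *Biometrika*, **104**, 829–843.
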